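\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\title{Exponentially Many Location Equilibria in Varian's Model of Sales with Three or More Firms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Nakagawa's location-then-price version of Varian's model of sales with $n$ identical firms. Each firm locates between its own fans and a common group of switchers. Transportation costs are quadratic, and the parameters are those for which Nakagawa constructs an atomless location equilibrium. We prove three results, covering asymmetric as well as symmetric equilibria. First, two firms either use the same distribution of distances from their fans or have no positive distance in common, and every support consists of finitely many points and intervals. Second, an equilibrium is determined by the probabilities with which the firms stay with their fans. Third, a third firm makes the equilibrium set exponentially complex. List the owners of the points and intervals in order, from the fans to the switchers. Two firms produce at most $2N+1$ lists of length at most $N$. Three or more produce at least $1.2^N$ for all large $N$, even if every firm must leave its fans with positive probability.
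\end{abstract}

\section{Introduction}
Varian (1980) explained sales as the randomized pricing of firms that serve both captive and informed consumers. Nakagawa (2017) let two such firms choose their products first. A product close to the informed switchers helps in the price game, but it is worth less to the firm's own fans. He found a symmetric equilibrium in which locations are randomized as well as prices, and he argued that the two kinds of dispersion have different causes.

Varian's market has any number of firms, and its price equilibria are well understood. When identical firms discount, they draw from a common distribution on overlapping intervals (Baye, Kovenock and de Vries 1992). We ask how $n$ identical firms can share out the \emph{locations} between their fans and the switchers. Do they overlap, as in prices? If they take turns instead, in which orders can they do so?

We keep Nakagawa's quadratic costs and the parameter region of his atomless equilibrium, stated in \eqref{par} below. We say that a firm is at \emph{home} if it locates at its fans. There are three main results.

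First, partial overlap is impossible. In every equilibrium the firms split into classes. The members of a class use the same distribution, and different classes have disjoint supports away from home. A class of one firm uses finitely many points, and a larger class uses finitely many intervals. The main difficulty is to exclude infinitely many alternations between firms in a short stretch of the line.

Second, the $n$ probabilities of staying at home determine the whole equilibrium. At most one firm earns more than the monopoly profit from its fans.

Third, the order in which the classes take turns is rigid for two firms and very flexible for three. Two distinct firms can only alternate. With three firms, let firms 1 and 2 alternate, and let firm 3 interrupt them from time to time. After a fixed initial stretch, the numbers of alternations between interruptions can be \emph{any} finite sequence of integers from 2 to 8. Hence at least $1.2^N$ orders of length at most $N$ occur in equilibrium, for all large $N$. The same holds for every $n\ge3$, with all firms active. The base $1.2$ does not depend on the parameters.

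We solve the game backward. Section 2 gives the model and Section 3 the profits in the price game. Section 4 states the results on locations, and Section 5 discusses them. The longer proofs are in the appendices.

\subsection{Literature}
Three lines of work are close to ours.

The first concerns prices. Narasimhan (1988) solved the duopoly with unequal captive markets. Baye, Kovenock and de Vries (1992, 1996) characterized the equilibria of Varian's model and of the all-pay auction. With three or more identical players there is a continuum of equilibria, which differ in where some players' mixing intervals end. Our Proposition~\ref{price} extends Nakagawa's duopoly payoffs by arguments of this kind; see also Siegel (2009).

The second concerns mixed location strategies. Bester et al.\ (1996) showed that Hotelling's duopoly with quadratic costs has infinitely many mixed equilibria, including ones with finite supports. So infinite multiplicity is already familiar with two firms. What is new here is the freedom in the order of the firms, which needs three. The star on which we place them is borrowed from Chen and Riordan (2007).

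The third concerns investment before an auction. Our reduced location game is one in which bidders invest in their values before a second-price auction. Gershkov et al.\ (2021) study auction design with such investments. Quint and Kojima (2026) prove existence and essential uniqueness of the \emph{symmetric} investment equilibrium for a wide class of auctions. Sacco and Schmutzler (2008) study mixed equilibria, including asymmetric ones, with discrete investments before Bertrand competition. Betto and Thomas (2024) treat two-player all-pay auctions whose prizes depend on both efforts. We know of no earlier description of the asymmetric equilibria of this game with three or more players and continuous investments.

\section{The Model}
There are $n\ge2$ firms and $n$ segments of length $1/2$, joined at a center. A unit mass of fans of firm $i$ lives at the outer end of segment $i$. They have reservation value $1$ and buy from no other firm. A mass $x$ of switchers lives at the center. They have reservation value $y$, buy at the lowest price including transportation, and split equally in a tie. Demands are for one unit, transportation costs equal squared distance, and production is free.

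The firms simultaneously choose locations $z_i\in[0,1/2]$, where $z_i$ is the distance of firm $i$ from its fans along its segment. They observe all locations and then simultaneously set prices. For $n=2$ this is Nakagawa's game, with his $z_2$ replaced by $1-z_2$. Throughout we assume
\begin{equation}\label{par}
x\ge1,\qquad yx<\tfrac34(1+x),\qquad \left(y-\tfrac14\right)(1+x)>1 .
\end{equation}
The first two conditions are his standing assumptions, and the third is the hypothesis of his Proposition 5. For every $x\ge1$ they hold on an open interval of $y$.

\section{Price Game}
Let $s(z)=(1+x)z-xz^2$, which is strictly increasing on $[0,1/2]$.

\begin{prop}\label{price}
Under \eqref{par}, every price subgame has an equilibrium, and in each of its equilibria firm $i$ earns
\[
1-z_i^2+\Big(s(z_i)-\max_{j\ne i}s(z_j)\Big)^+ .
\]
\end{prop}
\begin{proof}
See Appendix A.
\end{proof}

From now on, an \emph{equilibrium} means the profile of location distributions in a subgame perfect equilibrium.

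\section{Location Game}
We measure location by
\[
t=\frac{2z}{1+x-2xz}\in[0,1].
\]
Home is $t=0$ and the center is $t=1$. Let $G_i$ be the distribution function of firm $i$ in this coordinate and $T_i$ its support. Put $T=\bigcup_iT_i$, $H=\prod_jG_j$ and $H_i=\prod_{j\ne i}G_j$. Also put
\[
f(t)=\frac{2}{(1+xt)^3},\qquad \kappa=(1+x)^3,\qquad\text{so that } 2/\kappa\le f\le2 .
\]
We have $2z=t\,s'(z)$ and $ds/dt=\frac14(1+x)^2f$. By Proposition~\ref{price}, the expected profit of firm $i$ at $t$ is therefore
\[
1+\tfrac14(1+x)^2\int_0^t\big(H_i(\tau)-\tau\big)f(\tau)\,d\tau .
\]
Hence a profile is an equilibrium if and only if there are absolutely continuous functions $D_i$ with
\begin{equation}\label{reg}
D_i'=(t-H_i)f,\qquad D_i\ge0,\qquad D_i=0\ \text{ on }T_i .
\end{equation}
Here $D_i(t)$ is the rescaled loss from choosing $t$, and firm $i$ earns $1+\frac14(1+x)^2D_i(0)$.

Since $H_i$ is nondecreasing and at most 1, comparing one-sided derivatives gives
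\begin{equation}\label{foc}
H_i(t-)=H_i(t)=t\qquad\text{whenever } t>0\text{ and }D_i(t)=0 .
\end{equation}
Since $D_i$ vanishes wherever $G_i$ increases, $G_iD_i$ is absolutely continuous, and
\begin{equation}\label{pair}
(G_iD_i)'=(tG_i-H)f,\qquad (G_jD_j-G_lD_l)'=(G_j-G_l)\,tf .
\end{equation}
We will also use the loss from choosing $t$ when $H_i$ is constant at $h$:
\begin{equation}\label{B}
B(h,t)=\int_h^t(\tau-h)f(\tau)\,d\tau=\frac{(t-h)^2}{(1+xh)(1+xt)^2}.
\end{equation}

\paragraph{The form of every equilibrium}
A \emph{class} is a maximal set of firms with the same distribution. A \emph{piece} is a connected component of $T\cap(0,1]$.

\begin{prop}\label{form}
Let $n\ge2$ and assume \eqref{par}. Every equilibrium has the following properties.
\begin{enumerate}
\item[(a)] For any two firms, either $G_j=G_l$ or $T_j\cap T_l\subset\{0\}$.
\item[(b)] There are finitely many pieces, and each belongs to one class. The pieces of a one-firm class are points. A class of $m\ge2$ firms has no atom in $(0,1]$, and its pieces are intervals. On each of them its distribution function is $(t/W)^{1/(m-1)}$, where the constant $W$ is the product of the distribution functions of the firms outside the class.
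\item[(c)] No other equilibrium has the same home probabilities $G_1(0),\dots,G_n(0)$.
\item[(d)] If exactly one firm has home probability zero, it earns more than $1$ and the others earn $1$. Otherwise all firms earn $1$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix B.
\end{proof}

\paragraph{Orderings}
The \emph{ordering} of an equilibrium is the list of the classes that own its pieces, from home to the center. The next result shows how freely it can be prescribed.

\begin{prop}\label{code}
Assume \eqref{par} and let $1\le m\le n-2$. There are integers $R\ge8$ and $K_0\ge2$, depending only on $x$ and $m$, with the following property. Let $K\ge K_0$, and let $r_1,\dots,r_K\ge2$ be integers such that
\[
r_1=\dots=r_{K_0}=R,\qquad \max\{r_{k-1},r_k\}\le2\min\{r_{k-1},r_k\}^2\quad(2\le k\le K).
\]
Then there is an equilibrium with ordering
\[
\mathbf3\;\mathbf1(\mathbf{21})^{r_1}\;\mathbf3\;\mathbf1(\mathbf{21})^{r_2}\cdots\mathbf3\;\mathbf1(\mathbf{21})^{r_K}\;\mathbf3 .
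\]
Here $\mathbf1$ and $\mathbf2$ denote firms 1 and 2, $\mathbf3$ denotes the class $\{3,\dots,m+2\}$, and exponents denote repetition. Any remaining firms stay at home. If $m=1$, all supports are finite and firm 3 earns more than $1$. If $m\ge2$, all firms earn $1$.
\end{prop}
\begin{proof}
See Appendix C.
\end{proof}

\begin{prop}\label{count}
Assume \eqref{par}, and let $\mathcal O_n(N)$ be the number of equilibrium orderings of length at most $N$. Then $\mathcal O_2(N)\le2N+1$. For each $n\ge3$ there is a constant $C_n$ such that, for all sufficiently large $N$,
\[
1.2^N\le \mathcal O_n(N)\le C_n(n-1)^N .
\]
The lower bound still holds if we count only equilibria with finite supports. It also holds if we count only equilibria in which every firm leaves home with positive probability.
\end{prop}
\begin{proof}
In the gap after a piece of firm $i$, the function $H_i$ is constant and less than $t$, by \eqref{foc}. So $D_i$ increases strictly there, and the next piece belongs to another class. This gives both upper bounds.

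For the lower bound, use Proposition~\ref{code} with $m=1$ or $m=n-2$. Begin the sequence with $K_0$ copies of $R$, descend by unit steps to 8, and continue with any sequence from $\{2,\dots,8\}$. A term $r$ adds $2r+2$ pieces. Let $c(N)\ge1$ count the continuations that add at most $N$ pieces. Then $c(N)\ge\sum_{r=2}^8c(N-2r-2)$ for $N\ge18$. By induction $c(N)\ge\lambda^{N-18}$, where $\lambda>1$ solves $\sum_{r=2}^8\lambda^{-2r-2}=1$. At $\lambda=1.2$ this sum exceeds $1.01$, so the solution satisfies $\lambda>1.2$. The initial stretch costs only a constant factor.
\end{proof}

\begin{remark}
Nakagawa's Proposition 4 states that all equilibrium profits equal $1$. The asymmetric pure equilibrium in his Remark 3 is already an exception. Proposition~\ref{form}(d) gives the exact condition, and Proposition~\ref{code} shows that for $n\ge4$ each of the two cases occurs in exponentially many equilibria.
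\end{remark}

\section{Conclusions and Remarks}
Our results support the view that location dispersion differs from price dispersion. In the price game, identical firms with different strategies mix over overlapping ranges. In the location game they never do. Each such equilibrium has a finite description and is fixed by $n$ numbers, yet with three firms it can encode an arbitrary finite message.

A mechanical analogy, which the proofs do not use, suggests why three is the threshold. Put $X_j(t)=\int_0^tG_j\,\tau f\,d\tau$. By \eqref{pair}, a firm can place mass only where its $X_j$ is lowest, and doing so raises the slope of $X_j$. The firms thus resemble particles on a line, of which only the lowest is accelerated. Two such particles oscillate. The relative motion of three resembles the wedge billiard of Lehtihet and Miller (1986), which is chaotic for wide wedges (Wojtkowski 1990).

We have not determined the exact growth rate in Proposition~\ref{count}, or whether two equilibria can have the same ordering. Unequal firms and parameters outside \eqref{par} are not covered.

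\appendix
\section{Profits in the price game}
\begin{proof}[Proof of Proposition~\ref{price}]
Put $M_i=1-z_i^2$ and $\delta_i=(\frac12-z_i)^2$, and call $p_i+\delta_i$ the \emph{offer} of firm $i$. The price $M_i$ guarantees profit $M_i$ and makes the offer $\frac54-z_i\ge\frac34$. A higher price that wins an expected share $\varrho$ of the switchers earns at most $yx\varrho<M_i(1+x\varrho)$. So prices above $M_i$ are never optimal. Let $\pi_i$ denote equilibrium profit.

\emph{Lower bound.} Firm $j$ makes no offer below $b_j=\delta_j+M_j/(1+x)$. We have $(1+x)b_j=1+\frac14(1+x)-s(z_j)$, so \eqref{par} gives $b_j\le\frac34$ and $b_j<y$. Offering just below $\min_{j\ne i}b_j$ shows that $\pi_i\ge M_i+s(z_i)-\max_{j\ne i}s(z_j)$. Also $\pi_i\ge M_i$.

\emph{Upper bound.} If $\pi_i>M_i$, then almost every offer of firm $i$ wins a share bounded away from zero. If two firms had this property, their supports would have the same top and both would have an atom there. Either would gain by undercutting it. So at most one firm has $\pi_i>M_i$.

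Let $P$ be the infimum of that firm's offers, and $\varrho$ the probability that all its rivals offer at least $P$. Then $P\le y$, $\varrho>0$ and $\pi_i\le(P-\delta_i)(1+x\varrho)$. A rival $j$ that offers less than $P$ wins with probability at least $\varrho$. Since $\pi_j=M_j$, it follows first that $P\le M_j+\delta_j$, and then that $(P-\delta_j)(1+x\varrho)\le M_j$. Therefore
\[
\pi_i\le M_j+(\delta_j-\delta_i)(1+x\varrho).
\]
As $\pi_i>M_i$, this forces $z_j<z_i$. It then gives $\pi_i\le M_j+(\delta_j-\delta_i)(1+x)=M_i+s(z_i)-s(z_j)$ for every $j\ne i$.

\emph{Existence.} Relabel so that $z_1\ge z_2\ge\dots\ge z_n$. Under \eqref{par}, every duopoly subgame has an equilibrium (Nakagawa 2017, Propositions 2 and 3). Let firms 1 and 2 play it, and let each firm $k\ge3$ charge $M_k$. Firm 2 earns $M_2$ in the duopoly, so no offer of $\frac54-z_2$ or more wins any share against firm 1. The other firms therefore leave the profits of firms 1 and 2 unchanged, and can only make their deviations worse. If firm $k$ could earn more than $M_k$ with an offer $P$, then firm 2 could earn more than $M_2$ in the duopoly by charging $\min\{P-\delta_2,M_2\}$. This is impossible.
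\end{proof}

\section{The form of equilibria}
The main tool is a quantity that passes continuously through every atom. Let $S$ be a set of $\nu\ge2$ firms. On an interval where the other firms' distribution functions are constant, with product $W>0$, define
\begin{gather*}
\gamma=(t/W)^{1/(\nu-1)},\qquad V=t\sum_{j\in S}G_j-H-(\nu-1)t\gamma,\qquad \Sigma=\sum_{j\in S}G_jD_j,\\
\omega=(\nu-1)t^2\gamma f,\qquad \mathcal E=\frac{V}{t\gamma}+\frac\Sigma\omega .
\end{gather*}

\begin{lem}\label{energy}
Let $J\subset(0,1]$ be such an interval, with both endpoints in $\bigcup_{j\in S}T_j$. Suppose that \eqref{reg} holds on $J$, and that \eqref{foc} holds on $T_j\cap J$ for each $j\in S$. Then $V\ge0$ on $J$, the function $\mathcal E$ is absolutely continuous, and
\begin{equation}\label{law}
\mathcal E'=-\left(\frac{2+1/(\nu-1)}{t}-\frac{3x}{1+xt}\right)\frac\Sigma\omega .
\end{equation}
\end{lem}
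\begin{proof}
By \eqref{foc}, no two firms share an atom and $dH=\sum_SH_j\,dG_j=t\sum_SdG_j$. Hence $V$ is absolutely continuous, with $V'=\sum_SG_j-\nu\gamma$. By \eqref{pair},
\[
\Sigma'=\Big(t\sum_SG_j-\nu H\Big)f=\big(\nu V-(\nu-1)tV'\big)f=-\omega\Big(\frac V{t\gamma}\Big)' .
\]
Thus $\mathcal E'=-(\omega'/\omega)\,\Sigma/\omega$, which is \eqref{law}.

At a point of $T_i$ we have $H=tG_i$ and $\prod_{S\setminus\{i\}}G_j=\gamma^{\nu-1}$. So
\[
V=t\Big(\sum_{S\setminus\{i\}}G_j-(\nu-1)\gamma\Big)\ge0
\]
by the inequality of arithmetic and geometric means. On each gap of $T$ the function $V$ is concave, so it is nonnegative there too.
\end{proof}

\begin{lem}\label{local}
In an equilibrium, let $t_0\in T$, $t_0>0$ and $S=\{j:D_j(t_0)=0\}$. If $|S|=1$, then $t_0$ is isolated in $T$. If $|S|\ge2$, there is no atom at $t_0$. On each side of $t_0$, close to it, either all distribution functions are constant or $G_j=\gamma$ for all $j\in S$. The second case occurs on at least one side.
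\end{lem}
\begin{proof}
Firms outside $S$ have no support near $t_0$. If $S=\{i\}$, then $H_i=t_0$ near $t_0$, so $D_i=B(t_0,\cdot)$ has an isolated zero.

If $|S|\ge2$, then \eqref{foc} excludes atoms at $t_0$ and gives $G_j(t_0)=\gamma(t_0)>0$ for $j\in S$. Hence $\mathcal E(t_0)=0$. Suppose that $T$ accumulates at $t_0$ from one side, and let $J$ join $t_0$ to a nearby point of $T$ on that side. On $J$ we have $0\le\Sigma/\omega\le\mathcal E$, so $|\mathcal E'|\le C\mathcal E$. Gronwall's inequality gives $\mathcal E=0$. Thus $D_j=0$ and $H_j=t$ on $J$ for all $j\in S$, which means $G_j=\gamma$. Finally, $T$ accumulates from some side, because $t_0\in T$ is not an atom.
\end{proof}

At $t=0$ the coefficient in \eqref{law} is singular, and a further argument is needed.

\begin{lem}\label{home}
In an equilibrium, let $S=\{j:G_j(0)=0\}$. One of the following holds.
\begin{enumerate}
\item[(i)] $S=\{i\}$, and the first point of $T\cap(0,1]$ is $\ell=H_i(0)>0$. Moreover $D_i(0)=B(\ell,0)>0$, and $D_j(0)=0$ for $j\ne i$.
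\item[(ii)] $|S|\ge2$ and all $D_j(0)=0$. Near $0$, $G_j=\gamma$ for $j\in S$, and the other distribution functions are constant.
\end{enumerate}
\end{lem}
\begin{proof}
Suppose $\ell=\min T_i>0$ for some $i$. By \eqref{foc}, every other firm $j$ has mass below $\ell$. It has none in $(0,\ell)$, because $H_j=0$ there. This gives (i).

Otherwise $0\in T_j$ and $D_j(0)=0$ for all $j$. Then $D_j\ge0$ forces $H_j(0)=0$ for all $j$, so $|S|\ge2$. For $j\notin S$ and $l\in S$, \eqref{pair} gives $G_jD_j>G_lD_l\ge0$ for small $t>0$. So only firms in $S$ have support in $(0,\delta]$, for some $\delta\in T$ with $0<\delta\le1/(3x)$. By Lemma~\ref{energy}, on $(0,\delta]$,
\[
\mathcal E\ge0,\qquad \mathcal E'\le-\sigma/t,\qquad\text{where }\sigma=\Sigma/\omega .
\]
It suffices to show that $\liminf_{t\to0}\mathcal E\le0$. Then $\mathcal E=0$ on $(0,\delta]$, and we conclude as in Lemma~\ref{local}.

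We have $0\le D_j(2t)\le4t^2-2tH_j(t)/\kappa$, so $H_j\le2\kappa t$. At a point of $T_i$ this gives $G_i/G_l=H_l/H_i\le2\kappa$ for $l\in S$. Together with $H_i=t$, we obtain $G_i\le2\kappa\gamma$. By monotonicity this bound holds throughout $(0,\delta]$. Also $D_j\le t^2$. It follows that $\mathcal E$ is bounded and that $\sigma$ is bounded and Lipschitz in $\log t$. Since $\int_0^\delta\sigma\,dt/t<\infty$, we get $\sigma\to0$ as $t\to0$.

For $j,l\in S$, put $Z=G_jD_j-G_lD_l=o(t^2\gamma)$. By \eqref{pair} and integration by parts,
\[
\int_0^t(G_j-G_l)^2\tau f\,d\tau=\int_0^t(G_j-G_l)\,dZ=o(t^2\gamma^2).
\]
Hence there is a sequence $t\to0$ along which all the ratios $G_j/\gamma$, $j\in S$, converge to a common limit $g\ge0$. Along it, $\mathcal E\to\nu g-g^\nu-(\nu-1)\le0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{form}]
(a) Let $O$ be the set of points of $(0,1]$ near which $G_j=G_l$ and $D_j=D_l$. It is relatively open, and by Lemma~\ref{local} it contains every positive point of $T_j\cap T_l$. Let $t>0$ be a limit point of $O$, so that $D_j(t)=D_l(t)$. If this value is positive, or if $t\notin T$, both distribution functions are constant near $t$. Otherwise Lemma~\ref{local} applies. In each case $G_j=G_l$ near $t$, hence $H_j=H_l$ near $t$, and $t\in O$. So $O$ is empty or equal to $(0,1]$.

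(b) By Lemmas~\ref{local} and~\ref{home}, each point of $T$ has a neighborhood that meets at most one piece. Compactness gives finiteness. By (a), the set $S$ in Lemma~\ref{local} is a class, and that lemma gives the remaining claims.

(c) Suppose that $G\ne\tilde G$ are equilibria with the same home probabilities, and let $t_0=\inf\{t:G(t)\ne\tilde G(t)\}$. By Lemma~\ref{home}, $t_0>0$ and $D=\tilde D$ on $[0,t_0]$. Let $S=\{i:D_i(t_0)=0\}$. By Lemma~\ref{local}, the two profiles can separate in only two ways. Either $|S|=1$ and the atoms at $t_0$ differ in size, or $|S|\ge2$ and just one profile follows $\gamma$ to the right of $t_0$.

So we may assume that, just to the right of $t_0$, the profile $G$ is constant and $\tilde G_i>G_i$ for $i\in S$. These firms have mass left under $G$, so $T$ has a next point $t_1>t_0$, say $t_1\in T_j$. We have $j\notin S$, since $D_i(t_1)=B(t_0,t_1)>0$ for $i\in S$. Then $\tilde H_j>H_j$ on $(t_0,t_1)$, so $\tilde D_j(t_1)<D_j(t_1)=0$. This is a contradiction.

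(d) This is contained in Lemma~\ref{home}.
\end{proof}

\section{Construction of equilibria}
We prove Proposition~\ref{code}. Write $G_3,H_3,D_3$ for the functions of a member of class $\mathbf3$. Constants $C$, and those implicit in $O(\cdot)$, depend only on $x$ and $m$.

\paragraph{The candidate profile}
The unknowns are
\[
0=w_0<u_1<w_1<\dots<u_K<w_K<1,\qquad v_k\in(w_{k-1},w_k).
\]
Set $u_{K+1}=v_{K+1}=w_{K+1}=1$. With $0^0=1$, put
\[
p_k=v_kw_{k-1}^m,\qquad q_k=v_kw_k^m,\qquad I_k=\big[u_kv_kw_{k-1}^{m-1},\,u_kv_kw_k^{m-1}\big]\subset[p_k,q_k].
\]
On $[p_k,q_k)$ let $G_1=u_k$ and $G_2=v_k$. Let $G_3$ rise from $w_{k-1}$ to $w_k$ on $I_k$. It does so by an atom if $m=1$, and according to $u_kv_kG_3^{m-1}=t$ if $m\ge2$.

For $k\le K$, \emph{block} $k$ is the interval $[q_k,p_{k+1}]$, on which $G_3=w_k$. Choose
\[
v_k=g_{k,0}<g_{k,1}<\dots<g_{k,2r_k}=v_{k+1}
\]
so that the numbers $1+xw_k^mg_{k,j}$ form a geometric progression. Set $g_{k,-1}=u_k$ and $g_{k,2r_k+1}=u_{k+1}$. For $0\le j\le2r_k$, the point $w_k^mg_{k,j}$ is an atom of firm 1 if $j$ is even, and of firm 2 if $j$ is odd. It raises that firm's distribution function from $g_{k,j-1}$ to $g_{k,j+1}$.

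All atoms have positive mass provided that, for $k=1,\dots,K$,
\[
g_{k-1,2r_{k-1}-1}<u_k<g_{k,1},\tag{$P_k$}
\]
where the left inequality is omitted for $k=1$. The profile then has the required ordering, and $H_i=t$ on every piece of firm $i$. Define
\[
B_k^+=B(w_k^mg_{k,1},q_k),\qquad B_k^-=B(w_{k-1}^mg_{k-1,2r_{k-1}-1},p_k),\qquad B_1^-=0,
\]
and
\begin{align*}
F_k^1&=\int_{p_k}^{q_k}(H_1-t)f\,dt,\\
F_k^2&=(v_k-u_k)\int_{p_k}^{q_k}tf\,dt-v_k(B_k^+-B_k^-),\\
F_k^3&=w_k\big[B(\min I_{k+1},p_{k+1})-B(\max I_k,q_k)\big]+\int_{q_k}^{p_{k+1}}(G_1-w_k)\,tf\,dt .
\end{align*}
Call the index $k$ \emph{solved} if $(P_k)$ holds and $F_k^1=F_k^2=F_k^3=0$.

\begin{lem}\label{verify}
If the indices $1,\dots,k$ are solved, then \eqref{reg} holds on $[0,q_k]$. If all $K$ indices are solved, the profile is an equilibrium.
\end{lem}
\begin{proof}
Define the $D_i$ by the differential equation in \eqref{reg}, with $D_1(0)=D_2(0)=D_3(\min I_1)=0$.

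Inside a block, let $a<b$ be consecutive atoms of firm 1 or of firm 2, and let $c$ be the other firm's atom between them. The first firm's $H_i$ jumps from $a$ to $b$ at $c$. Since $(1+xc)^2=(1+xa)(1+xb)$, formula \eqref{B} gives $B(a,c)=B(b,c)$. So if its loss is zero at $a$, it is nonnegative on $[a,b]$ and zero at $b$.

\emph{Firm 1.} On $[p_k,q_k]$, the function $t-H_1$ is nonnegative until $G_3$ reaches $u_k$, and nonpositive afterward. So $F_k^1=0$ gives $D_1\ge0$ there and $D_1(q_k)=0$.

\emph{Firm 2.} We arrive at $p_k$ with $D_2(p_k)=B_k^-$. On $[p_k,q_k]$ the function $v_kD_2-u_kD_1$ has derivative $(v_k-u_k)tf$. So $F_k^2=0$ gives $D_2(q_k)=B_k^+$, and $D_2$ returns to zero at the next atom of firm 2. The function $v_kD_2-u_kD_1$ is monotone and nonnegative at both ends, so $D_2\ge0$ in between.

\emph{Class $\mathbf3$.} We have $D_3=0$ on $I_k$ and $D_3=B(\max I_k,\cdot)$ from there to $q_k$. On block $k$, the function $w_kD_3-G_1D_1$ has derivative $(w_k-G_1)tf$. So $F_k^3=0$ gives $D_3(p_{k+1})=B(\min I_{k+1},p_{k+1})$, and $D_3$ returns to zero at $\min I_{k+1}$. That derivative changes sign only from positive to negative. Hence $w_kD_3\ge G_1D_1\ge0$ on the block. Before $I_1$ we have $D_3=B(\min I_1,\cdot)\ge0$.

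On $[p_{K+1},1]$ we have $H_1=H_2=G_3^m\le t$, so $D_1$ and $D_2$ are nondecreasing. Finally, a firm $j$ at home has $H_j\le H_1$, so with $D_j(0)=0$ we get $D_j\ge D_1\ge0$.
\end{proof}

\paragraph{A box of candidates}
Put $a_k=u_k-w_{k-1}$, $d_k=w_k-u_k$, $L_k=v_{k+1}-v_k$ and $\rho_k=d_k/w_k$. The $3K$ numbers
\[
\alpha_k=\frac{d_k}{a_k},\qquad \epsilon_k=\frac{v_k-u_k}{d_k},\qquad \beta_k=\frac{a_{k+1}}{d_k}
\]
determine the unknowns. Let $A=4^m\sqrt\kappa$ and $A'=120\kappa(1+A)^2$. Consider the box
\[
\begin{array}{lll}
\alpha_k\in[1/A,A],&\beta_k\in[1/A',A']&(k<K_0),\\
\alpha_k\in[0.99,1.01],&\beta_k\in[0.88,1.12]&(k\ge K_0),\\
|\epsilon_k|\le R^{-3/2}&&(k\le K_0),\\
|\epsilon_k|\le0.4/\min\{r_{k-1},r_k\}^2&&(k>K_0).
\end{array}
\]
We take $R\ge8$ with $R^{-3/2}\le1/(2A)$. Throughout the box,
\begin{equation}\label{basic}
|\epsilon_k|\le0.1,\qquad |v_k-u_k|\le\tfrac12\min\{a_k,d_k\},\qquad \frac1{2+2A}\le\frac{v_k}{w_k}<1 .
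\end{equation}
The numbers $a_k,d_k,a_{k+1},L_{k-1},L_k$ are within a factor $C$ of one another. The increments $g_{k,j+1}-g_{k,j}$, $0\le j<2r_k$, are within a factor $1+xL_k$ of one another.

Pair $F_k^1$ with $\alpha_k$, $F_k^2$ with $\epsilon_k$, and $F_k^3$ with $\beta_k$. These functions are continuous on the box, whether or not $(P_k)$ holds. Say that a function \emph{points outward} if it is positive when its coordinate is at the upper end and negative when it is at the lower end.

\begin{lem}\label{coarse}
If $R$ is large enough, depending only on $x$ and $m$, then $F_k^1$ and $F_k^3$ point outward for $k<K_0$. Moreover, $F_k^2$ points outward and $(P_k)$ holds for $k\le K_0$.
\end{lem}
\begin{proof}
Integrating over the level sets of $H_1=v_kG_3^m$ gives
\begin{equation}\label{F1}
F_k^1=mv_k^2\int_{w_{k-1}}^{w_k}(w-u_k)\,w^{2m-2}\bar f(w)\,dw ,
\end{equation}
where $\bar f(w)\in[2/\kappa,2]$ is the average of $f$ between $u_kv_kw^{m-1}$ and $v_kw^m$. Divide the integral by $u_k^{2m-2}a_k^2$. At $\alpha_k=A$, its positive part is at least $A^2/\kappa>1$ and its negative part is at most 1. At $\alpha_k=1/A$, its positive part is at most $4^{m-1}/A^2=4^{-m-1}/\kappa$. Its negative part is at least $4^{-m}/\kappa$, as one sees from the range $u_k-a_k/2\le w\le u_k$.

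For $k\le K_0$, the increments in blocks $k-1$ and $k$ lie between $d_k/(CR)$ and $Cd_k/R$. Since $|v_k-u_k|\le R^{-3/2}d_k$, condition $(P_k)$ holds for large $R$. Also
\[
\int_{p_k}^{q_k}tf\,dt\ge v_k^2w_k^{2m-1}d_k/\kappa,\qquad B_k^\pm\le Cw_k^{2m}d_k^2/R^2 .
\]
By \eqref{basic}, the first term of $F_k^2$ dominates when $|\epsilon_k|=R^{-3/2}$.

Finally, substitute $t=w_k^mg$. For some $\theta,\theta'\in[1/\kappa,1]$,
\begin{equation}\label{F3}
\frac{F_k^3}{w_k^{2m+1}d_k^2}=\theta\,\frac{v_{k+1}^2}{w_k^2}\beta_k^2-\theta'\frac{v_k^2}{w_k^2}
+\frac1{d_k^2}\int_{v_k}^{v_{k+1}}(G_1-w_k)\frac{g}{w_k}f\,dg .
\end{equation}
In the integral, $v_k\le G_1\le v_{k+1}$, and $|G_1-g|\le d_k/2$ for large $R$. The integrand is thus negative only for $g<w_k+d_k/2$. This range has length at most $2d_k$, and on it the integrand is at least $-\frac92d_k$. So \eqref{F3} is at least $\beta_k^2/\kappa-10$, which is positive at $\beta_k=A'$.

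If $\beta_k\le1$, then $G_1-w_k\le\frac32\beta_kd_k$, $v_{k+1}\le\frac52w_k$ and $L_k\le3d_k$. So \eqref{F3} is at most $29\beta_k-1/(4\kappa(1+A)^2)$, which is negative at $\beta_k=1/A'$.
\end{proof}

\begin{lem}\label{fine}
There is $\bar\rho>0$, depending only on $x$ and $m$, such that the following holds at every point of the box with $\rho_k\le\bar\rho$. If $k\ge K_0$, then $F_k^1$ and $F_k^3$ point outward. If $k>K_0$, then $F_k^2$ points outward and $(P_k)$ holds.
\end{lem}
\begin{proof}
All the levels $u,v,w,g$ that enter the functions $F_k^i$ equal $w_k(1+O(\rho_k))$, and $f=f_0(1+O(\rho_k))$ with $f_0=f(q_k)$. For $l=k-1,k$, the increments in block $l$ equal $h_l(1+O(\rho_k))$, where $h_l=L_l/(2r_l)$.

By \eqref{F1}, $F_k^1$ is a positive multiple of $\alpha_k^2-1+O(\rho_k)$, so it points outward.

On each cell $[g_{k,2j},g_{k,2j+2}]$, the value of $G_1$ is the midpoint up to $O(\rho_kh_k)$. Hence
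\[
\frac{2F_k^3}{f_0w_k^{2m+1}d_k^2}=\beta_k^2\big[1+(1+\alpha_{k+1}\epsilon_{k+1})^2\big]-\big[1+(1-\epsilon_k)^2\big]+O(\rho_k),
\]
where $\alpha_{K+1}\epsilon_{K+1}$ means 0. The first bracket lies in $[1.80,2.22]$ and the second in $[1.81,2.21]$. Since $1.12^2\cdot1.80>2.25$ and $0.88^2\cdot2.22<1.72$, the function $F_k^3$ points outward.

Now let $k>K_0$ and $r=\min\{r_{k-1},r_k\}$. The two ratios
\[
\frac{L_k}{d_k}=1-\epsilon_k+\beta_k(1+\alpha_{k+1}\epsilon_{k+1}),\qquad
\frac{L_{k-1}}{d_k}=\frac{1-\epsilon_{k-1}}{\alpha_k\beta_{k-1}}+\frac1{\alpha_k}+\epsilon_k
\]
lie in $[1.68,2.4]$. Since $r\le r_l\le2r^2$, we get
\[
0.42/r^2\le h_l/d_k\le1.2/r\qquad(l=k-1,k).
\]
The lower bound exceeds $0.4/r^2\ge|\epsilon_k|$, which gives $(P_k)$. Further,
\[
\frac{2F_k^2}{f_0w_k^{2m+1}d_k^2}=2m\epsilon_k\Big(1+\frac1{\alpha_k}\Big)-\frac{h_k^2-h_{k-1}^2}{d_k^2}+O\Big(\frac{\rho_k}{r^2}\Big).
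\]
At $|\epsilon_k|=0.4/r^2$, the first term has absolute value at least $1.59/r^2$ and the second at most $1.44/r^2$. So $F_k^2$ points outward.
\end{proof}

To use Lemma~\ref{fine} we need $\rho_k$ to be small. This is false on parts of the box, but the earlier equations force it.

\begin{lem}\label{decay}
At any point of the box where the indices $1,\dots,k$ are solved, $\rho_k\le Ck^{-1/3}$.
\end{lem}
\begin{proof}
By Lemma~\ref{verify}, we may apply Lemma~\ref{energy} on $[q_1,q_k]$ with $S=\{1,\dots,m+2\}$ and $W=1$. At $t=q_j$ we have $\gamma=(v_jw_j^m)^{1/(m+1)}$ and
\[
\frac V{t\gamma}=\frac{v_j+mw_j-(m+1)\gamma}{\gamma},\qquad
\Sigma=v_jB_j^++mw_jB(\max I_j,q_j).
\]
The first quantity lies in $[0,C\rho_j^2]$, by \eqref{basic} and Taylor's formula. Also $q_j-\max I_j=\rho_jq_j$ and $B_j^+\le C\rho_j^2q_j^2$. Therefore
\[
\rho_j^2/C\le\mathcal E(q_j)\le C\rho_j^2 .
\]
By \eqref{law} and $\Sigma/\omega\le\mathcal E$,
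\[
(e^{-3xt}\mathcal E)'\le-e^{-3x}\frac{\Sigma}{t\omega}.
\]
So $\rho_k\le C\rho_j$ for $j\le k$, and $\int_{q_1}^{q_k}\Sigma/(t\omega)\,dt\le C$. On $[\max I_j,q_j]$ we have $\Sigma\ge w_j(t-\max I_j)^2/\kappa$. For $2\le j\le k$, this interval thus contributes at least $\rho_j^3/C$ to the integral. Since $\rho_1\le1$, we obtain $k\rho_k^3\le C\sum_{j\le k}\rho_j^3\le C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{code}]
Fix $R$ by Lemma~\ref{coarse}. Everywhere in the box, $\rho_k\le AA'\rho_{k-1}$. By Lemma~\ref{decay} we can therefore choose $K_0$, depending only on $x$ and $m$, such that $\rho_k\le\bar\rho$ whenever $k\ge K_0$ and the indices $1,\dots,k-1$ are solved.

Let $\xi$ denote a point of the box and $F(\xi)$ the vector of paired functions. By Brouwer's theorem, the map sending $\xi$ to the projection of $\xi-F(\xi)$ onto the box has a fixed point. There, a component of $F$ is zero if its coordinate is interior, nonpositive if it is at the upper end, and nonnegative if it is at the lower end. So every component that points outward vanishes.

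At the fixed point, Lemma~\ref{coarse} shows that all indices below $K_0$ are solved. If $k\ge K_0$ and all indices below $k$ are solved, then $\rho_k\le\bar\rho$, and Lemmas~\ref{coarse} and~\ref{fine} show that $k$ is solved. By induction and Lemma~\ref{verify}, the profile is an equilibrium. The firms with home probability zero are exactly the members of class $\mathbf3$, so Proposition~\ref{form}(d) gives the profits.
\end{proof}

\end{document}
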